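# Refined and Fixed-Parameter Approximation Schemes for PCA with Outliers

Claude

*Autonomous unpublished manuscript*

## Abstract

In PCA WITH OUTLIERS one discards $k$ of $n$ points in $\mathbb R^d$ and fits an $r$-dimensional subspace to the rest. Dahiya, Fomin, Panolan and Simonov gave a $(1+\varepsilon)$-approximation in time $n^{O(r\log r/\varepsilon^2)}d^{O(1)}$. We strengthen this theorem in two directions. First, in time $n^{O(r/\varepsilon^2)}d^{O(1)}$ we reduce the error from an $\varepsilon$-fraction of the whole optimum to an $\varepsilon$-fraction of its $k$ largest terms. As a consequence, rank $r$ and no loss in cost can be achieved by discarding $\lceil(1+\varepsilon)k\rceil$ points. Second, we compute a $(1+\varepsilon)$-approximation in time $f(r,\varepsilon)\,k^{O(r/\varepsilon)}\,nd^2\log^2 n$. If $(1+\delta)k$ points may be discarded, time $(3/\delta)^{O(r/\varepsilon^2)}nd^2\log^2n$ suffices.

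## 1. Introduction

**Problem statement.** Principal component analysis finds the $r$-dimensional subspace minimizing the sum of squared distances to a point set. One corrupted point can move this subspace arbitrarily, which motivates the following problem.

> PCA WITH OUTLIERS
>
> *Input:* $A\in\mathbb R^{n\times d}$ and integers $r,k$.
>
> *Task:* Minimize $\|A-L-N\|_F^2$ over matrices $L$ of rank at most $r$ and matrices $N$ with at most $k$ non-zero rows.

For an $r$-dimensional subspace $V$, let $\mathrm{cost}_k(V)$ be the sum of the squared distances from the rows of $A$ to $V$, omitting the $k$ largest. The optimum of the problem is $\mathrm{OPT}_k=\min_V\mathrm{cost}_k(V)$.

The main theorem of (Dahiya et al., 2021) finds a subspace of cost at most $(1+\varepsilon)\mathrm{OPT}_k$ in time $n^{O(r\log r/\varepsilon^2)}d^{O(1)}$. Neither bound improves when outliers are few. The error $\varepsilon\,\mathrm{OPT}_k$ is charged to all $n-k$ inliers, although only $k$ rows have to be chosen, and the base of the running time is $n$. We ask whether the error and the time can be tied to $k$ instead.

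**Our results.** Throughout, $0<\varepsilon\le1$. Let
$$\Delta_k(V)=\mathrm{cost}_k(V)-\mathrm{cost}_{2k}(V)$$
be the contribution of the $k$ most expensive inliers of $V$. Our first scheme loses only a fraction of this quantity.

**Theorem 1.1.** *A deterministic algorithm finds in time $n^{O(r/\varepsilon^2)}d^{O(1)}$ an $r$-dimensional subspace $U$ such that*
$$\mathrm{cost}_k(U)\le \mathrm{cost}_k(V)+\varepsilon\,\Delta_k(V)$$
*for every $r$-dimensional $V$. In particular, $\mathrm{cost}_k(U)\le\mathrm{OPT}_k+\varepsilon(\mathrm{OPT}_k-\mathrm{OPT}_{2k})$.*

The ratio is never worse than $1+\varepsilon$. If the optimal inliers have comparable residuals and $k\le n/2$, it is $1+O(\varepsilon k/n)$. The earlier scheme needs an exponent proportional to $(n/k)^2$ to guarantee that accuracy. Theorem 1.1 also lets us move the entire loss into the number of outliers.

**Corollary 1.2.** *In time $n^{O(r/\varepsilon^2)}d^{O(1)}$ one can find an $r$-dimensional subspace $U$ with $\mathrm{cost}_{\lceil(1+\varepsilon)k\rceil}(U)\le\mathrm{OPT}_k$.*

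Our other two schemes keep the factor $1+\varepsilon$ and have near-linear dependence on $n$. They may discard $s$ extra rows, and $s=0$ is the original problem.

**Theorem 1.3.** *Let $0\le s\le k$ be an integer and $t=r/\varepsilon^2$. A randomized algorithm running in time*
$$\Big(2+\frac{k}{s+t}\Big)^{O(t)}\, nd^2\log^2 n$$
*finds, with probability at least $1/2$, an $r$-dimensional $U$ with $\mathrm{cost}_{k+s}(U)\le(1+\varepsilon)\mathrm{OPT}_k$.*

For $s=0$ the first factor is at most $(k+2)^{O(r/\varepsilon^2)}$, and also at most $2^{O(k+r/\varepsilon^2)}$. For $s=\lfloor\delta k\rfloor$ with $0<\delta\le1$ it is at most $(3/\delta)^{O(r/\varepsilon^2)}$, whatever $k$ is. For fixed $\varepsilon$ and $\delta$, the time is then polynomial up to rank $r=O(\log n)$.

The exponent of $k$ can be lowered further.

**Theorem 1.4.** *Let $D$ be an integer with $r\le D\le r/\varepsilon$, and let $t=r^2/(\varepsilon^2D)$. The guarantee of Theorem 1.3 can be achieved in time*
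$$\Big(2+\frac{k}{s+t}\Big)^{O(t)}(2/\varepsilon)^{O(rD)}\,nd^2\log^2n .$$
*In particular, a $(1+\varepsilon)$-approximation with $k$ outliers takes time $(k+2)^{O(r/\varepsilon)}(2/\varepsilon)^{O(r^2/\varepsilon)}nd^2\log^2n$.*

For $s=0$, these two algorithms draw a random subspace that has a guaranteed chance of being $(1+\varepsilon)$-optimal for any fixed set of $n-k$ rows. Among algorithms with this property, the exponent $r/\varepsilon$ is optimal up to a constant.

**Theorem 1.5.** *Let $\varepsilon\le1/16$, $m=\lfloor 1/(8\varepsilon)\rfloor-1$, and let $g\ge2$ be an integer. There is an instance with $n=rmg$ and $k=n-rm$ such that, for every random $r$-dimensional subspace $U$, there is a set of $n-k$ rows for which $U$ is $(1+\varepsilon)$-optimal with probability at most $(4/g)^{rm/2}$.*

Theorem 1.5 is not a lower bound for arbitrary algorithms. We also leave open whether the accuracy of Theorem 1.1 is attainable in the time of Theorem 1.3.

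**Related work.** (Simonov et al., 2019) solve the problem exactly in time roughly $n^{O(rd)}$. Their reduction from a clique problem shows that constant-factor approximation is W[1]-hard with parameter $r$. So for $s=0$, a running time $f(r,\varepsilon)\,\mathrm{poly}(n,d)$ is unlikely. The sharper lower bounds there and in (Dahiya et al., 2021) assume ETH, whose refutation has been announced; see (Kundu et al., 2026). We do not use them.

The scheme of (Dahiya et al., 2021) guesses a ridge leverage score sample (Cohen et al., 2017) of the inliers. Its factor $\log r$ alone could be removed with the row selection of (Cohen et al., 2015a), so the substance of Theorem 1.1 is the error term.

Robust coresets, see Section 7.3 of (Woodruff et al., 2026), reduce the input to $\mathrm{poly}(k,r,1/\varepsilon)$ weighted rows. The bare existence of a scheme that is fixed-parameter in $k,r,1/\varepsilon$ should be credited to that line of work. Enumeration over such a coreset has a base polynomial in $kr/\varepsilon$. Theorems 1.3 and 1.4 contribute the base $2+k/(s+t)$ and the exponent $r/\varepsilon$.

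(Bhaskara & Kumar, 2018) obtain cost $(1+\varepsilon)\mathrm{OPT}_k$ with $(1+\delta)k$ outliers in polynomial time, but with dimension $O(r\varepsilon^{-6}(\log(n/k)+1/\delta))$. (Deshpande & Pratap, 2020) assume that the inliers carry a prescribed fraction of the total error. (Har-Peled & Varadarajan, 2002) treat outliers for the maximum-distance objective by searching a net inside a small subspace, as we do in Section 4.2. Other borrowed ideas are credited where they appear.

## 2. Preliminaries

We assume $1\le r<\min(n,d)$ and $1\le k<n$, since the other cases are trivial or are ordinary PCA. The rows of $A$, written as columns, are $a_1,\dots,a_n$. For a set or multiset $J$ of indices, $C_J=\sum_{i\in J}a_ia_i^T$. A *$\rho$-sample* of a set keeps each element independently with probability $\rho$.

A scalar added to a matrix stands for that multiple of the identity. We write $P_U$ for the orthogonal projector onto $U$, and $\mu_1(C)\ge\mu_2(C)\ge\cdots$ for the eigenvalues of a symmetric $C$. For $C\succeq0$ put
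$$\mathrm{cost}(C,U)=\operatorname{tr}((1-P_U)C),\qquad \mathrm{opt}(C)=\min_{\dim U=r}\mathrm{cost}(C,U)=\sum_{j>r}\mu_j(C).$$
Both are monotone in $C$, and $\mathrm{cost}_k(U)=\min_{|I|\ge n-k}\mathrm{cost}(C_I,U)$.

We use exact real arithmetic. Diagonalizing a $d\times d$ matrix costs $O(d^3)$, and a Bernoulli, geometric or Gaussian draw costs $O(1)$.

**Comparing subspaces.** The first lemma turns a spectral bound into a bound on cost.

**Lemma 2.1.** *Let $C,E\succeq0$ and $\nu\ge0$, and suppose $0\preceq M-C\preceq E+\nu$. If $U$ is a top-$r$ eigenspace of $M$, then every $r$-dimensional $V$ satisfies*
$$\mathrm{cost}(C,U)\le\mathrm{cost}(C,V)+\mathrm{cost}(E,V)+r\nu .$$

*Proof.* The matrices $\Pi_U=P_{U+V}-P_U$ and $\Pi_V=P_{U+V}-P_V$ are projectors of rank at most $r$. We have $\operatorname{tr}(\Pi_UC)\le\operatorname{tr}(\Pi_UM)\le\operatorname{tr}(\Pi_VM)$, the second inequality by the choice of $U$. Hence
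$$\mathrm{cost}(C,U)-\mathrm{cost}(C,V)=\operatorname{tr}(\Pi_UC)-\operatorname{tr}(\Pi_VC)\le\operatorname{tr}(\Pi_V(E+\nu)).$$
Finally, $\Pi_V\preceq1-P_V$. □

**Estimating the optimum.** We use the classical maximum-volume argument. Fix a total order on the sets of at most $r+1$ linearly independent rows, comparing first by size and then by volume, with ties broken arbitrarily. For $T\subseteq[n]$, let $S(T)$ be the largest such subset of $T$ in this order, and put
$$\mathrm{cl}(T)=\{i: S(T\cup\{i\})=S(T)\}\supseteq T.$$

**Lemma 2.2.** *Let $S=S(T)$. If $|S|\le r$, all rows of $\mathrm{cl}(T)$ lie in the span of $S$. In every case, $\mathrm{opt}(C_{\mathrm{cl}(T)})\le n^2\,\mathrm{opt}(C_S)$.*

*Proof.* If $|S|\le r$, a row outside the span would extend $S$, and both statements follow. Let $|S|=r+1$. For $j\in S$ let $h_j$ be the distance from $a_j$ to the span of $S\setminus\{j\}$, and choose $j$ with the smallest value $h$. Every row of $\mathrm{cl}(T)$ is within distance $h$ of that span, since otherwise exchanging it for $a_j$ would increase the volume. So $\mathrm{opt}(C_{\mathrm{cl}(T)})\le nh^2$.

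On the other hand, $\mathrm{opt}(C_S)$ is the least eigenvalue of the Gram matrix of $S$. The inverse of this matrix has trace $\sum_j h_j^{-2}$, so $\mathrm{opt}(C_S)\ge h^2/(r+1)\ge h^2/n$. □

**Ridge scores and sparsifiers.** Let $C=\sum_ib_ib_i^T$ and $\lambda>0$. The *$\lambda$-score* of $b_i$ is $\tau_i=b_i^T(C+\lambda)^{-1}b_i$. It equals $\sigma/(1+\sigma)$, where $\sigma=b_i^T(C-b_ib_i^T+\lambda)^{-1}b_i$. The scores add up to
$$d_\lambda(C):=\sum_j\frac{\mu_j(C)}{\mu_j(C)+\lambda}\le r+\frac{\mathrm{opt}(C)}\lambda. \tag{1}$$
Since $d_\lambda(C)=d-\lambda\operatorname{tr}((C+\lambda)^{-1})$, this function is concave in $C$. We call $M$ an *$(\eta,\lambda)$-approximation* of $C$ if
$$(1-\eta)(C+\lambda)\preceq M+\lambda\preceq(1+\eta)(C+\lambda).$$

The next process is an offline form of the one in Section 4 of (Cohen et al., 2016), which builds on (Batson et al., 2012; Lee & Sun, 2015). We need a second-moment bound on its sampling probabilities, so we give a full proof.

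**Lemma 2.3.** *Let $b_1,\dots,b_n$ have $\lambda$-scores $\tau_i$, and let $0<\eta\le1$. Random weights $w_1,\dots,w_n$ can be generated one at a time so that:*

1. *Given the earlier weights, $w_i=1/p_i$ with probability $p_i$, and $w_i=0$ otherwise. Here $p_i\in\{0\}\cup\{1,\frac12,\frac14,\dots\}$ is determined by the earlier weights.*
2. *The matrix $\sum_iw_ib_ib_i^T$ is always an $(\eta,\lambda)$-approximation of $C=\sum_ib_ib_i^T$.*
3. *$\mathbb E[p_i^2]\le\pi_i^2$, where $\pi_i=\min(1,64\tau_i/\eta^2)$.*

*Proof.* Put $\gamma=\eta/2$. Maintain two matrices $X^+,X^-$, both initially $\gamma(C+\lambda)$. If $b_i=0$, let $p_i=0$. Otherwise let $\sigma^\pm=b_i^T(X^\pm)^{-1}b_i$, and let $p_i$ be the smallest power of two that is at least $\min(1,4(\sigma^++\sigma^-)/\gamma)$. After drawing $w_i$, add $(\gamma\pm(w_i-1))b_ib_i^T$ to $X^\pm$.

Fix a sign and a vector $x$. We show that $X$ stays positive definite and that the square of $y=x^TX^{-1}x$ is a supermartingale. If $p_i\in\{0,1\}$, then $X$ does not decrease, and both facts are clear.

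Otherwise $p_i\le1/2$ and $\sigma\le\gamma p_i/4$. Conditionally on the past, $z=\gamma\pm(w_i-1)$ satisfies
$$|z|\le1/p_i,\qquad \mathbb Ez=\gamma,\qquad \mathbb Ez^2=\gamma^2+1/p_i-1\le1/p_i .$$
Thus $|z\sigma|\le1/2$, and the updated matrix is positive definite. By the Sherman–Morrison formula, $y$ becomes $y-gh$, where $g=z/(1+z\sigma)$ and $h=(x^TX^{-1}b_i)^2\le y\sigma$. From $g\ge z-2\sigma z^2$ and $g^2\le4z^2$ we get $\mathbb Eg\ge\gamma/2$ and $\sigma\,\mathbb Eg^2\le\gamma$. Therefore
$$\mathbb E(y-gh)^2\le y^2-\gamma yh+yh\,\sigma\,\mathbb Eg^2\le y^2 .$$

Taking $x=b_i$ shows that $\mathbb E(\sigma^\pm)^2\le(\tau_i/\gamma)^2$ at step $i$. Since $p_i\le\min(1,8(\sigma^++\sigma^-)/\gamma)$, property 3 follows. At the end,
$$0\prec X^\pm\preceq2\gamma(C+\lambda)\pm\Big(\sum_iw_ib_ib_i^T-C\Big),$$
which is property 2. □

**Corollary 2.4.** *The matrix $C$ has an $(\eta,\lambda)$-approximation $\sum_iw_ib_ib_i^T$ with $w_i\in\{0,1,\dots,4n\}$ and at most $128\,d_\lambda(C)/\eta^2$ non-zero weights.*

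*Proof.* The expected number of non-zero weights is at most $64\,d_\lambda(C)/\eta^2$, and $\mathbb E\sum_iw_i\le n$. By Markov's inequality, both requirements hold with probability at least $1/4$. □

**Change of measure.** Let $\mathsf P,\mathsf Q$ be distributions and $\mathcal E$ an event. The data-processing inequality for Kullback–Leibler divergence gives $\mathrm{KL}(\mathsf P\|\mathsf Q)\ge\mathsf P(\mathcal E)\ln(1/\mathsf Q(\mathcal E))-\ln2$. Hence
$$\mathsf P(\mathcal E)\ge\tfrac12\quad\Longrightarrow\quad\mathsf Q(\mathcal E)\ge\tfrac14e^{-2\,\mathrm{KL}(\mathsf P\|\mathsf Q)}. \tag{2}$$

## 3. Refined Approximation Scheme for PCA WITH OUTLIERS

Sparsifying the inliers causes an error proportional to their total cost. To prove Theorem 1.1, we first find a set $B$ that differs from the inliers only in rows of total cost $O(\Delta_k(V))$. We keep $C_B$ exactly and sparsify only the difference.

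Let $\eta=\varepsilon/280$. The algorithm builds a list of candidate subspaces.

1. For every set of at most $r$ rows, add an $r$-dimensional subspace containing them.
2. Enumerate all positive numbers $\theta=2^j\,\mathrm{opt}(C_S)$, where $|S|=r+1$ and $j$ is an integer with $|j|\le2\log_2n+2$. Put $\lambda=k\theta/r$.
3. For each $\theta$, enumerate all matrices $X$ obtained as follows. Start from $C_T+4\theta$, where $T$ is a multiset of $4r-1$ rows. Then apply at most $6r$ updates
$$X\leftarrow X+c\,\frac{a_ia_i^T}{a_i^TX^{-1}a_i},\qquad a_i\ne0,\quad c\in\{1,-\tfrac12\}.$$
Put $B=\{i:a_i^TX^{-1}a_i\le2\}$. Also try $B=\emptyset$.
4. For each $\theta$ and $B$, enumerate all pairs $M_+,M_-$ of matrices $\sum_iw_ia_ia_i^T$ with $w_i\in\{0,\dots,4n\}$ and at most $4224\,r/\eta^2$ non-zero weights. Add a top-$r$ eigenspace of
$$M=C_B+\frac{M_++\lambda}{1-\eta}-\frac{M_-+\lambda}{1+\eta}.$$
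5. Return the candidate with the least $\mathrm{cost}_k$.

The updates in step 3 preserve positive definiteness because $c>-1$.

**Running time.** Steps 1–3 make $n^{O(r)}$ choices and step 4 makes $n^{O(r/\varepsilon^2)}$. Each takes polynomial time to process.

**Correctness of the algorithm.** We first show that step 3 separates the rows near any subspace from the far ones, with a gap independent of $r$. The proof combines an exchange argument from optimal design (Madan et al., 2019) with the log-determinant potential used in metric learning (Davis et al., 2007).

**Lemma 3.1.** *For every $\theta>0$ and every $r$-dimensional $V$, step 3 produces a set $B$ with*
$$\{i:\mathrm{dist}^2(a_i,V)\le\theta\}\subseteq B\subseteq\{i:\mathrm{dist}^2(a_i,V)\le32\theta\}.$$

*Proof.* Call the left-hand set $G$. If it is empty, take $B=\emptyset$. Otherwise choose a multiset $T$ of $4r-1$ elements of $G$ maximizing the determinant of $H=C_T+4\theta$.

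Add any $i\in G$ to $T$, and consider the $4\theta$-scores of the resulting $4r$ vectors. By (1) they sum to at most $2r$. Removing a vector of score $\tau$ multiplies the determinant by $1-\tau$. By maximality, the added vector therefore has the least score, which is at most $1/2$. This means that $a_i^TH^{-1}a_i\le1$.

Define, for the analysis only,
$$Q=\frac12\Big(H^{-1}+\frac{1-P_V}{4\theta}\Big).$$
Then
$$a_i^TQa_i\le1\ \ (i\in G),\qquad \mathrm{dist}^2(a_i,V)\le8\theta\,a_i^TQa_i\ \ (i\in[n]). \tag{3}$$

For $X\succ0$ let $\Phi(X)=\operatorname{tr}(QX)-\ln\det(QX)-d$. This is the sum of $x-1-\ln x$ over the eigenvalues $x>0$ of $QX$, so it is non-negative.

The matrix $(1-P_V)H$ has the same eigenvalues as $(1-P_V)H(1-P_V)$. These are $r$ zeros and $d-r$ numbers $4\theta(1+\nu_j)$, where $\nu_j\ge0$ and $\sum_j\nu_j=\mathrm{cost}(C_T,V)/(4\theta)\le r$. So $QH$ has $r$ eigenvalues equal to $1/2$, and its other eigenvalues are $1+\nu_j/2$. It follows that
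$$\Phi(H)\le r(\ln2-\tfrac12)+\tfrac r2\le r .$$

Start from $X=H$. For $a_i\ne0$ let $\kappa_i=a_i^TQa_i/a_i^TX^{-1}a_i$. The update with row $i$ and coefficient $c$ changes $\Phi$ by $c\kappa_i-\ln(1+c)$. If some $\kappa_i<1/2$, apply it with $c=1$. If some $\kappa_i>2$, apply it with $c=-1/2$. In both cases $\Phi$ drops by more than $1/6$. After at most $6r$ updates, all $\kappa_i$ lie in $[1/2,2]$.

Let $B$ be the set defined by this $X$. By (3), $G\subseteq B$. Conversely, $i\in B$ implies $a_i^TQa_i\le4$, and so $\mathrm{dist}^2(a_i,V)\le32\theta$. □

*Proof of Theorem 1.1.* If $\mathrm{OPT}_k=0$, step 1 finds an optimal subspace, so assume $\mathrm{OPT}_k>0$. It suffices to treat a subspace $V$ minimizing $\mathrm{cost}_k(V)+\varepsilon\Delta_k(V)$, which exists by compactness. Write $\Delta=\Delta_k(V)$.

Comparison with an optimal subspace gives $\mathrm{cost}_k(V)\le2\,\mathrm{OPT}_k$. As $\Delta$ collects the $k$ largest terms of $\mathrm{cost}_k(V)$, we get $\mathrm{OPT}_k/n\le\Delta/k\le2\,\mathrm{OPT}_k$. Lemma 2.2, applied to the optimal inliers, gives $r+1$ rows $S$ with $\mathrm{opt}(C_S)\le\mathrm{OPT}_k\le n^2\,\mathrm{opt}(C_S)$. Thus step 2 tries a value $\theta$ with
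$$\Delta\le k\theta\le2\Delta .$$

Let $B$ be given by Lemma 3.1, and let $I$ consist of the $n-k$ rows closest to $V$. Put $C_+=C_{I\setminus B}$ and $C_-=C_{B\setminus I}$, so that $C_I=C_B+C_+-C_-$.

Every row of $I\setminus B$ has squared distance above $\theta\ge\Delta/k$. There are therefore fewer than $k$ such rows, and their total cost is at most $\Delta$. The set $B\setminus I$ has at most $k$ rows, each of cost at most $32\theta$. Hence
$$\mathrm{cost}(C_+,V)\le k\theta,\qquad\mathrm{cost}(C_-,V)\le32k\theta .$$

By (1), $d_\lambda(C_\pm)\le33r$. By Corollary 2.4, step 4 tries $(\eta,\lambda)$-approximations $M_\pm$ of $C_\pm$. For this choice,
$$M-C_I=\Big[\frac{M_++\lambda}{1-\eta}-(C_++\lambda)\Big]+\Big[(C_-+\lambda)-\frac{M_-+\lambda}{1+\eta}\Big],$$
so $0\preceq M-C_I\preceq4\eta(C_++C_-+2\lambda)$. By Lemma 2.1, the resulting candidate $U$ satisfies
$$\mathrm{cost}_k(U)\le\mathrm{cost}(C_I,U)\le\mathrm{cost}_k(V)+4\eta(33k\theta+2r\lambda)\le\mathrm{cost}_k(V)+280\eta\Delta .$$
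This is the first inequality of the theorem. For the second, apply the first to an optimal subspace $V^*$ and use $\mathrm{cost}_{2k}(V^*)\ge\mathrm{OPT}_{2k}$. □

*Proof of Corollary 1.2.* Let $k'=\lceil(1+\varepsilon)k\rceil$. We may assume $k'<n$. Let $V$ be optimal for $k$ outliers, and let $x$ be the $k'$-th largest squared distance to $V$. Then
$$\mathrm{cost}_{k'}(V)\le\mathrm{OPT}_k-(k'-k)x,\qquad\Delta_{k'}(V)\le k'x .$$
Since $k'-k\ge\varepsilon k'/2$, Theorem 1.1 with parameters $k'$ and $\varepsilon/2$ gives the result. □

## 4. Fixed-Parameter Approximation Schemes

We prove Theorems 1.3 and 1.4 in two steps. We first sample a spectral approximation of the unknown inliers, which already gives Theorem 1.3. We then show that a coarser approximation suffices if it is followed by a search in a small subspace.

We may assume $k+s<n$. After passing to the row space of $A$, we may also assume $d\le n$. Fix $D$ as in Theorem 1.4, taking $D=r$ for Theorem 1.3. Set
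$$\eta=\frac{\varepsilon D}{100r},\qquad t=\frac D{\eta^2},\qquad\rho=\frac t{k+t},\qquad\beta=2+\frac k{s+t},\qquad m=\Big\lfloor\frac s4\Big\rfloor .$$
This $t$ is $10^4$ times the one in the theorems, which affects only the hidden constants. From $m+1\ge s/4$ we obtain
$$\min\Big(1,\frac t{m+1}\Big)\le\frac{8t}{s+t}\le8\beta\rho. \tag{4}$$

### 4.1. Row-sampling Algorithm

One trial consists of the following steps.

1. Draw a $\rho$-sample $R_0$ of $[n]$. If $\mathrm{opt}(C_{R_0})=0$, output an $r$-dimensional subspace containing its rows and end the trial. Otherwise pick $j$ uniformly from $\{0,\dots,\lceil2\log_2n\rceil\}$. Put $\Gamma=2^j\,\mathrm{opt}(C_{R_0})$ and $\lambda=\Gamma/D$.
2. Draw a fresh $\rho$-sample $R$ of $[n]$, and compute $\sigma_i=a_i^T(C_R/\rho+\lambda)^{-1}a_i$. Let $q_i$ be the largest power of two not exceeding $\frac12\min(\rho,\ \sigma_i/\eta^2+1/n)$.
3. Independently for each $i$, let $w_i=0$ with probability $1-q_i$, and let $w_i=2^\ell/q_i$ with probability $q_i2^{-|\ell|}/3$ for each $\ell\in\mathbb Z$. Put $M=\sum_iw_ia_ia_i^T$.
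4. Output a top-$r$ eigenspace of $M$.

The algorithm runs $\beta^{O(t)}\log n$ trials and returns the output with the least $\mathrm{cost}_{k+s}$.

**Running time.** A trial and its evaluation take time $O(nd^2+n\log n)$, which gives the bound in Theorem 1.3.

**Correctness of the algorithm.** Fix any set $I$ of $n-k$ rows. We begin with step 1. The argument uses random separation (Cai et al., 2006) and the counting of violated constraints from (Clarkson, 1995).

**Claim 1.** *With probability at least $\beta^{-O(t)}/\log n$, there is a set $I_0\subseteq I$ with $|I\setminus I_0|\le m$ such that step 1 either outputs a subspace containing all rows of $I_0$, or chooses $\Gamma$ with $\Gamma/2\le\mathrm{opt}(C_{I_0})\le\Gamma$.*

*Proof.* Condition on $R_0\subseteq I$, which has probability $(1+t/k)^{-k}\ge e^{-t}$. Let $\rho'=\max(\rho,\min(1,t/(m+1)))$, so that $\rho'\le8\beta\rho$ by (4). We may generate $R_0$ as a $(\rho/\rho')$-sample of a $\rho'$-sample $T$ of $I$. Put $I_0=I\cap\mathrm{cl}(T)$.

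If $i\in I\setminus I_0$, then $i\in S(T\cup\{i\})$. This last event is independent of the event $i\in T$, and together they say that $i\in S(T)$. Therefore
$$\rho'\,\mathbb E|I\setminus I_0|\le\mathbb E|S(T)|\le r+1\le t/2 .$$
If $\rho'=1$, then $I_0=I$. Otherwise $\rho'\ge t/(m+1)$, and Markov's inequality gives $|I\setminus I_0|\le m$ with probability at least $1/2$.

Given $T$, we have $S(T)\subseteq R_0\subseteq I_0$ with probability at least $(8\beta)^{-(r+1)}$. Now apply Lemma 2.2. If $\mathrm{opt}(C_{R_0})=0$, then $|S(T)|\le r$, and the output contains all rows of $I_0$. Otherwise
$$\mathrm{opt}(C_{R_0})\le\mathrm{opt}(C_{I_0})\le n^2\,\mathrm{opt}(C_{R_0}),$$
and one of the $O(\log n)$ values of $j$ works. □

In the first case of Claim 1 the output has $\mathrm{cost}_{k+s}$ equal to zero. From now on, fix $I_0$ and $\Gamma$ as in the second case.

**Claim 2.** *There is a set $J\subseteq I_0$ with $|J|\ge n-k-s$ such that the following holds with probability at least $\beta^{-O(t)}$ over steps 2 and 3. The matrix $M$ is an $(\eta,\lambda)$-approximation of some $C\succeq C_J$ with $\mathrm{opt}(C)\le\mathrm{opt}(C_{I_0})$.*

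*Proof.* We construct an ideal distribution of $(R,w)$ under which this event is likely. We then bound its divergence from the distribution used by the algorithm.

**Choosing $J$.** Let $V$ be optimal for $C_{I_0}$, and let $F$ consist of the $2m$ rows of $I_0$ farthest from $V$. We cap the scores of the other rows, as in (Cohen et al., 2015b).

For $\omega\in[0,1]^n$ supported on $I_0\setminus F$, put $b_i=\sqrt{\omega_i}\,a_i$ and $C_\omega=\sum_ib_ib_i^T$. Let $\tau_i$ be the $\lambda$-scores of these vectors. By (1), $\sum_i\tau_i\le r+D\le2D$. Choose $\omega$ maximizing $\sum_i\omega_i$ over the non-empty compact set where
$$\tau_i\le u:=3D/(m+1)\quad\text{for all }i.$$

Let $Z=\{i\in I_0\setminus F:\omega_i<1\}$. Raising one weight does not raise any other score, so $\tau_i=u$ for all $i\in Z$. Hence $|Z|\le2D/u<m+1$. Put $J=I_0\setminus(F\cup Z)$. At most $k+4m\le k+s\le2k$ rows lie outside $J$.

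**The ideal distribution.** Under $\mathsf P$, let $R$ be a $\rho$-sample of $J$. Independently, let $w$ be generated by Lemma 2.3 for $b_1,\dots,b_n$. Then $w$ vanishes outside $I_0\setminus F$, and
$$M=\sum_iw_ib_ib_i^T+Y,\qquad Y=\sum_{i\in Z}w_i(1-\omega_i)a_ia_i^T\succeq0 .$$
So $M$ is an $(\eta,\lambda)$-approximation of $C=C_\omega+Y\succeq C_J$.

Since $\mathbb Ew_i\le1$ and $|Z|\le|F|/2$, we have
$$\mathbb E\,\mathrm{cost}(Y,V)\le\mathrm{cost}(C_Z,V)\le\tfrac12\mathrm{cost}(C_F,V).$$
With probability at least $1/2$, therefore, $\mathrm{cost}(Y,V)\le\mathrm{cost}(C_F,V)$. In that case $\mathrm{opt}(C)\le\mathrm{cost}(C,V)\le\mathrm{opt}(C_{I_0})$.

**Two estimates on $q_i$.** All expectations below are under $\mathsf P$. The first estimate is the leave-one-out argument of (Cohen et al., 2015b). For $i\in J$, let $\sigma_i'\ge\sigma_i$ be defined like $\sigma_i$ but with $R\setminus\{i\}$. It is independent of whether $i\in R$. If $i\in R$, the $\lambda$-score of $a_i/\sqrt\rho$ in $C_R/\rho$ is $\sigma_i'/(\rho+\sigma_i')$. By concavity of $d_\lambda$,
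$$\frac12\sum_{i\in J}\mathbb E\min(\rho,\sigma_i)\le\sum_{i\in J}\mathbb E\frac{\rho\,\sigma_i'}{\rho+\sigma_i'}=\mathbb E\,d_\lambda(C_R/\rho)\le d_\lambda(C_J)\le2D .$$
Each row outside $J$ has $q_i\le\rho$. Thus
$$\sum_i\mathbb Eq_i\le2k\rho+4D/\eta^2+1=O(t). \tag{5}$$

For the second estimate, let $\pi_i=\min(1,64\tau_i/\eta^2)$, so that $\sum_i\pi_i\le128t$. Suppose $\pi_i>0$, and put $x=(C_\omega+\lambda)^{-1}a_i$. By the Cauchy–Schwarz inequality,
$$(a_i^Tx)^2\le\sigma_i\cdot x^T(C_R/\rho+\lambda)x .$$
The last factor has expectation at most $a_i^Tx$, because $C_J\preceq C_\omega$. Hence $\mathbb E[1/\sigma_i]\le1/a_i^Tx\le1/\tau_i$. Also $\pi_i\le\min(1,192t/(m+1))=O(\beta\rho)$ by (4). Therefore
$$\pi_i\,\mathbb E[1/q_i]\le4\pi_i/\rho+4\eta^2\pi_i/\tau_i=O(\beta). \tag{6}$$

**Bounding the divergence.** Let $\mathsf Q$ be the distribution of $(R,w)$ in the algorithm. We apply the chain rule to $\mathrm{KL}(\mathsf P\|\mathsf Q)$. The set $R$ contributes at most $2k\ln\frac1{1-\rho}\le2t$.

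Now condition on $R,w_1,\dots,w_{i-1}$, and write $p=p_i$ and $q=q_i\le1/2$. If $p>0$, then $\mathsf Q$ gives the value $1/p$ probability $\frac q3\min(p/q,q/p)$. So $w_i$ contributes at most
$$\ln\frac1{1-q}+p\ln3+2p\ln\max\Big(1,\frac pq\Big)\le2q+p(\ln3+2\ln\beta)+\frac{2p^2}{\beta q}.$$
Here we used $\ln\max(1,x)\le\ln\beta+x/\beta$. The bound also holds for $p=0$.

Under $\mathsf P$, the variables $p_i$ and $q_i$ are independent, and $\mathbb Ep_i^2\le\pi_i^2$. Summing over $i$ and using (5) and (6),
$$\mathrm{KL}(\mathsf P\|\mathsf Q)\le O(t)+O(\ln\beta)\sum_i\pi_i=O(t\ln\beta).$$
The claim follows from (2). □

Suppose the event of Claim 2 occurs. It suffices to output a subspace $U$ with
$$\mathrm{cost}(C,U)\le\mathrm{opt}(C)+\varepsilon\Gamma/2, \tag{7}$$
because then
$$\mathrm{cost}_{k+s}(U)\le\mathrm{cost}(C_J,U)\le(1+\varepsilon)\,\mathrm{opt}(C_{I_0})\le(1+\varepsilon)\,\mathrm{opt}(C_I).$$
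Note that $J=I$ when $s=0$.

*Proof of Theorem 1.3.* Let $D=r$, and let $I$ be an optimal set of inliers. The matrix $M'=(M+\lambda)/(1-\eta)-\lambda$ has the same top-$r$ eigenspaces as $M$, and $0\preceq M'-C\preceq4\eta(C+\lambda)$. By Lemma 2.1, step 4 outputs $U$ with
$$\mathrm{cost}(C,U)\le\mathrm{opt}(C)+4\eta(\mathrm{opt}(C)+r\lambda)\le\mathrm{opt}(C)+8\eta\Gamma .$$
This implies (7). By Claims 1 and 2, each trial succeeds with probability at least $\beta^{-O(t)}/\log n$. □

### 4.2. Reducing the Exponent

For larger $D$, the top-$r$ eigenspace of $M$ need not be accurate enough. Its top $r+D$ eigenvectors still span a good solution, and we search for it at random. Put $h=\min(d,r+D)$ and $\ell=\min(2r,h)$. Replace step 4 by the following steps.

4. Let $N=M+\lambda$. Compute a top-$h$ eigenspace $W$ of $N$ and a top-$r$ eigenspace $U_0\subseteq W$.
5. Draw $G\in\mathbb R^{h\times\ell}$ and $K\in\mathbb R^{\ell\times h}$ with independent centered Gaussian entries, of variance $1/h$ and $1/(\ell h)$ respectively. Using an orthonormal basis of $W$, view $GK$ as an operator on $W$ that vanishes on $W^\perp$.
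6. Let $Y$ be a best rank-$r$ approximation of $P_{U_0}N^{1/2}+4\sqrt\Gamma\,GK$ in Frobenius norm. Output an $r$-dimensional subspace $U$ containing the columns of $Y$.

**Running time.** A trial still takes time $O(nd^2+n\log n)$. We run $\beta^{O(t)}(2/\varepsilon)^{O(rD)}\log n$ trials.

**Correctness of the algorithm.** Assume the event of Claim 2. Recall that $\mathrm{opt}(C)\le\Gamma=D\lambda$ and $\eta\le1/100$.

**Claim 3.** *There is an $r$-dimensional $U^*\subseteq W$ with $\mathrm{cost}(C,U^*)\le\mathrm{opt}(C)+\varepsilon\Gamma/4$.*

*Proof.* We may assume $h=r+D<d$. Put $H=C+\lambda$. We have $\mu_{h+1}(C)\le\mathrm{opt}(C)/D\le\lambda$. For $x\in W$ and $y\perp W$ this gives
$$y^THy\le\frac{1+\eta}{1-\eta}\,2\lambda\|y\|^2\le6\lambda\|y\|^2 .$$
Since $x^TNy=0$, we also have
$$|x^THy|=|x^T(H-N)y|\le\eta\sqrt{6\lambda\,x^THx}\;\|y\| .$$

Let $H_W$ be the restriction of the quadratic form $H$ to $W$. Fix $j\le r$ and put $\mu=\mu_j(H)$. We show that $\mu_j(H_W)\ge\mu-24\eta\lambda$. If $\mu\le12\lambda$, this follows from
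$$\mu_j(H_W)\ge\frac{\mu_j(N)}{1+\eta}\ge\frac{1-\eta}{1+\eta}\,\mu\ge\mu-2\eta\mu .$$

Let $\mu>12\lambda$. Take a vector in a top-$j$ eigenspace of $H$, and write it as $x+y$ with $x\in W$ and $y\perp W$. The bounds above and the AM–GM inequality yield
$$\mu(\|x\|^2+\|y\|^2)\le\Big(1+\frac{12\eta^2\lambda}\mu\Big)x^THx+\Big(\frac\mu2+6\lambda\Big)\|y\|^2 .$$
As $\mu/2+6\lambda<\mu$, we see that $x=0$ forces $y=0$. So the vectors $x$ form a $j$-dimensional subspace of $W$. On that subspace $x^THx\ge(\mu-12\eta^2\lambda)\|x\|^2$, and the min–max principle gives the desired bound.

Let $U^*$ be a top-$r$ eigenspace of $H_W$. Summing over $j$, its cost exceeds $\mathrm{opt}(C)$ by at most $24\eta\lambda r=0.24\,\varepsilon\Gamma$. □

**Claim 4.** *Let $\zeta=\varepsilon/200$. With probability at least $(\varepsilon/2)^{O(rD)}$, we have $\|Y-P_{U^*}N^{1/2}\|_F\le8\zeta\sqrt\Gamma$.*

*Proof.* By Claim 3,
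$$\|(P_W-P_{U^*})N^{1/2}\|_F^2\le(1+\eta)(\mathrm{cost}(C,U^*)+D\lambda)\le4\Gamma .$$
The same bound holds for $U_0$, which minimizes the left-hand side over $r$-dimensional subspaces of $W$. Hence
$$\Xi=(P_{U^*}-P_{U_0})N^{1/2}/(4\sqrt\Gamma)$$
has $\|\Xi\|_F\le1$. It maps into $W$, vanishes on $W^\perp$, and has rank at most $\ell$. Write $\Xi=G_0K_0$, where $G_0\in\mathbb R^{h\times\ell}$ has orthonormal columns and $\|K_0\|_F\le1$.

Let $\nu=\zeta/3$. Let $\mathsf Q$ be the distribution of $(G,K)$, and let $\mathsf P$ be that of $(G_0+\nu G,\,K_0+\nu K)$. The formula for the divergence of Gaussians gives $\mathrm{KL}(\mathsf P\|\mathsf Q)\le\ell h(1+2\ln(1/\nu))$.

Under $\mathsf P$, the product of the two matrices differs from $\Xi$ by $\nu GK_0+\nu G_0K+\nu^2GK$. These three terms are uncorrelated, and each has expected squared Frobenius norm at most $\nu^2$. So the product is within $\zeta$ of $\Xi$ with $\mathsf P$-probability at least $2/3$. By (2) and $\ell h\le4rD$, the same holds with $\mathsf Q$-probability at least $(\varepsilon/2)^{O(rD)}$.

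In that event, the matrix approximated in step 6 is within $4\zeta\sqrt\Gamma$ of the rank-$r$ matrix $P_{U^*}N^{1/2}$. It is therefore also within $4\zeta\sqrt\Gamma$ of $Y$. □

*Proof of Theorem 1.4.* Let $I$ be optimal, and assume the event of Claim 4. The columns of $YN^{-1/2}C^{1/2}$ lie in $U$. Since $C\preceq2N$, the operator norm of $N^{-1/2}C^{1/2}$ is at most $\sqrt2$. Hence
$$\begin{aligned}\sqrt{\mathrm{cost}(C,U)}&\le\|C^{1/2}-YN^{-1/2}C^{1/2}\|_F\\&\le\sqrt{\mathrm{cost}(C,U^*)}+\sqrt2\,\|P_{U^*}N^{1/2}-Y\|_F\\&\le\sqrt{\mathrm{cost}(C,U^*)}+12\zeta\sqrt\Gamma .\end{aligned}$$
Squaring and using $\mathrm{cost}(C,U^*)\le5\Gamma/4$ gives $\mathrm{cost}(C,U)\le\mathrm{cost}(C,U^*)+\varepsilon\Gamma/4$. With Claim 3 this proves (7).

Multiplying the probabilities in Claims 1, 2 and 4 justifies the number of trials. The last statement of the theorem is the case $s=0$ and $D=\lfloor r/\varepsilon\rfloor$. □

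### 4.3. Limits of Sampling

The instance below is the standard hard example for row subset selection (Deshpande & Vempala, 2006).

*Proof of Theorem 1.5.* Take orthonormal vectors $e_j$ and $f_{j,l,c}$ for $j\in[r]$, $l\in[m]$ and $c\in[g]$. The rows are the vectors $e_j+f_{j,l,c}$. A word $x\in[g]^{r\times m}$ selects the $rm=n-k$ rows with $c=x_{jl}$. Let $C_x$ be the sum of their outer products.

The non-zero eigenvalues of $C_x$ are $m+1$, with multiplicity $r$, and $1$, with multiplicity $r(m-1)$. Its top eigenvectors are
$$v_j^x=\Big(me_j+\sum_lf_{j,l,x_{jl}}\Big)\Big/\sqrt{m^2+m}.$$
Let $P_x$ project onto their span. From $C_x\preceq mP_x+1$ we get
$$\mathrm{cost}(C_x,U)-\mathrm{opt}(C_x)\ge m\big(r-\operatorname{tr}(P_UP_x)\big)=\frac m2\|P_U-P_x\|_F^2 .$$
So if $U$ is $(1+\varepsilon)$-optimal for $x$, then $\|P_U-P_x\|_F^2\le2\varepsilon r$.

Suppose $U$ is $(1+\varepsilon)$-optimal for two words $x,y$ at Hamming distance $b$. Then
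$$8\varepsilon r\ge\|P_x-P_y\|_F^2=2\sum_j\big(1-\langle v_j^x,v_j^y\rangle^2\big)\ge\frac{2b}{m^2+m},$$
and so $b\le rm/2$. One subspace therefore serves at most $2^{rm}g^{rm/2}$ of the $g^{rm}$ words. Averaging over the words proves the theorem. □
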